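# The Effect of Infrequent Trading in High-dimensional Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much expected log-utility can be earned in a Merton market with $d\to\infty$ stocks by an investor who takes only $N$ positions, opened and closed at stopping times. The covariance matrix is known, and arbitrary apart from a lower bound on its eigenvalues and an upper bound on its diagonal. The drifts are i.i.d. perturbations of a mean vector with bounded Sharpe ratio. They are either sub-Gaussian and known, or Gaussian and estimated from prices. Uniformly in $N$, the optimal utility in excess of the bond is asymptotic to $N\Phi(2V_\infty/N)$. Here $V_\infty$ is the excess utility of continuous trading, which is of order $d$, and $\Phi$ is an explicit function that does not depend on the market. One position with a stop-loss earns about $\log d$, whereas any number of trades on fixed dates earns $O(\sqrt{\log d})$. We also solve the limiting problem in which every trade costs a fixed fraction of wealth.

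KEY WORDS: optimal investment, vast portfolios, discrete trading, stop-loss, estimation effects, fixed transaction costs

## 1 Introduction

Gandy and Veraart (2013) study a log-utility investor in the market of Merton (1971) as the number $d$ of stocks grows. In their main example, continuous trading with known drifts yields a utility that is linear in $d$. In their empirical study, however, the estimated Merton strategy is traded once a day, and it goes bankrupt as $d$ increases. They recall from Rogers (2001) that an investor who trades on fixed dates can only exclude bankruptcy by giving up short sales and borrowing. This removes the linear growth, however dense the dates are.

Is it the number of trades that matters here, or the fact that their dates are fixed? We ask how much utility $N$ positions can earn in a vast market if the investor chooses when to open and close them.

Our results hold in the market of Section 2.1, which has a known covariance matrix with eigenvalues bounded below and variances bounded above. The drifts are randomly dispersed and are either sub-Gaussian and known, or Gaussian and estimated.

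First, we find the optimal excess utility $V_N$ to leading order for all $N$ simultaneously:
$$V_N\sim N\,\Phi(2V_\infty/N)\qquad(d\to\infty).$$
The covariance matrix and the estimation error enter only through the continuous-trading utility $V_\infty$. A positive fraction of $V_\infty$ is kept precisely when $N$ is at least of order $d$.

Second, we describe the case of few trades. For fixed $N$ and known bounded drifts,
$$V_N=N(\log d-\log\log\log d)+O(1).$$

Third, suppose that each trade costs a fixed fraction of wealth. We compute the limiting fraction of $V_\infty$ that survives, for a fee of any size.

The closest earlier work keeps $d$ fixed. Rogers (2001) and Bäuerle, Urban and Veraart (2012) compare continuous trading with trading on fixed dates, the latter under partial information. Morton and Pliska (1995) introduced the fee just mentioned and reduced the problem to optimal stopping in $d$ dimensions. Our Section 3 applies their idea to a Brownian motion with drift. Expansions for small frictions in several dimensions were obtained by Atkinson and Wilmott (1995), Altarovici, Muhle-Karbe and Soner (2015), and Ekren, Liu and Muhle-Karbe (2018). Fukasawa (2011) showed that hitting times are efficient for frequent discrete hedging.

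In those expansions the portfolio stays close to its frictionless target. Here a single position may multiply wealth by a factor of almost $d$. To our knowledge, the limit $d\to\infty$ with a trading budget, or with a fee that is not small, has not been solved before.

Section 2 sets up the model and Section 3 constructs $\Phi$. Section 4 states the main results, and Section 5 illustrates them. A discussion and conclusions follow in Sections 6 and 7. The proofs are in the appendix.

## 2 Model Definition and Two Benchmarks

### 2.1 The Financial Market and the Investor's Information

There is a bond with interest rate $r$. The discounted stock prices satisfy
$$\frac{dS_i(t)}{S_i(t)}=(\mu_i-r)\,dt+(\sigma\,dW(t))_i,\qquad i=1,\dots,d,$$
where $W$ is a standard Brownian motion. The matrix $\Sigma=\sigma\sigma^\top$ is known. We fix positive constants $s,\eta,\omega,\lambda$ and a horizon $T$, and assume the following.

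**(A1)** All eigenvalues of $\Sigma$ are at least $s^2$, and $\Sigma_{ii}\le\eta^2$ for all $i$.

**(A2)** $\mu-r\mathbf 1=m+\omega\zeta$, where $m$ is a known vector with $m^\top\Sigma^{-1}m\le\lambda^2$. The $\zeta_i$ are i.i.d. and independent of $W$, with a fixed law of mean 0 and variance 1.

Both $\Sigma$ and $m$ may vary arbitrarily with $d$. No upper bound is put on the eigenvalues, so common factors are allowed. The investor's filtration is one of the following two.

**(K)** The $\zeta_i$ are sub-Gaussian. The investor knows $\mu$ and observes prices.

**(E)** The $\zeta_i$ are Gaussian. The investor only observes prices, starting at time $-t_{est}<0$.

Let $\alpha(t)$ be the investor's conditional expectation of $\omega\zeta$ at time $t$, and let $\Gamma_t$ be the covariance matrix of $\alpha(t)$. In case (K), $\alpha(t)=\omega\zeta$ and $\Gamma_t=\omega^2I$. In case (E),
$$\Gamma_t=\omega^4\Big(\omega^2I+\frac{\Sigma}{t_{est}+t}\Big)^{-1},\qquad \alpha(t)=\omega^{-2}\,\Gamma_t\,(\hat\mu(t)-r\mathbf 1-m),$$
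where $\hat\mu(t)\sim N(\mu,\Sigma/(t_{est}+t))$ is the usual estimator based on log-returns over $[-t_{est},t]$. In the investor's filtration, returns have drift $b(t)=m+\alpha(t)$ and covariance $\Sigma$. Put
$$\theta(t)^2=\operatorname{tr}(\Sigma^{-1}\Gamma_t),\qquad \Theta=\int_0^T\theta(t)^2dt,\qquad B_d=1+\mathbb E\max_i|\mu_i-r|.$$

At least half of the eigenvalues of $\Sigma$ are at most $2\eta^2$, and $\Gamma_t\le\omega^2I$. Hence, for some constant $C$,
$$d/C\le\theta(t)^2\le Cd,\qquad 0\le\theta'(t)/\theta(t)\le C. \tag{2.1}$$
Since $|m_i|\le\lambda\eta$, we have $B_d=O(\sqrt{\log d})$. If $\zeta_1$ is bounded, then $B_d=O(1)$.

### 2.2 The Investor's Objective

A strategy with $N$ positions uses stopping times $0\le\tau_1\le\tau_1'\le\tau_2\le\dots\le\tau_N'\le T$. At $\tau_j$ the investor takes long or short positions in any of the stocks, financed through the bond. The numbers of shares then stay fixed until $\tau_j'$. At all other times only the bond is held. Ordinary rebalancing corresponds to $\tau_j'=\tau_{j+1}$.

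The discounted wealth $X$ starts at 1 and must stay positive. We write
$$V_N=\sup\mathbb E\log X_T,$$
where the expectation includes the average over $\mu$.

### 2.3 Continuous Trading and Trading on Fixed Dates

With continuous trading, the optimal proportions are $\Sigma^{-1}b(t)$. They give
$$V_\infty=\tfrac12\mathbb E\int_0^Tb^\top\Sigma^{-1}b\,dt=\tfrac12\Theta+O(1). \tag{2.2}$$

Suppose instead that all $\tau_j,\tau_j'$ are deterministic. Price ratios over a holding period have a positive conditional density on $(0,\infty)^d$. Positivity of wealth therefore forces nonnegative holdings in every stock and in the bond. The utility is then at most
$$\mathbb E\int_0^T\max_ib_i(t)^+dt\le TB_d, \tag{2.3}$$
whatever the number of dates.

## 3 A One-dimensional Stopping Problem

Let time be measured in units of $1/\theta^2$. Buying $1/z$ times the Merton portfolio and holding it multiplies wealth by approximately $(z+t+B_t)/z$, where $B$ is a scalar Brownian motion. This heuristic suggests the following construction, in which $\gamma$ is a price of time.

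For $0<\gamma<1/2$ there are unique numbers $\beta>0$ and $0<z_1<z_2<z_3$ such that
$$\gamma+\beta e^{-2z_j}=\frac1{z_j}\quad(j=1,2,3),\qquad \int_{z_1}^{z_3}\Big(\gamma+\beta e^{-2z}-\frac1z\Big)dz=0. \tag{3.1}$$
Define
$$c(\gamma)=\log\frac{z_3}{z_2}-\gamma(z_3-z_2)-\frac1{2z_2}+\frac1{2z_3},\qquad \Phi(x)=\inf_{0<\gamma<1/2}\{\gamma x+c(\gamma)\}.$$
Let $Z_t=z_2+t+B_t$, let $\tau_\gamma$ be its exit time from $(z_1,z_3)$, and put $x(\gamma)=\mathbb E\tau_\gamma$.

**Proposition 3.1.** *The function $c$ is continuous and strictly decreasing from $\infty$ to $0$. The function $x(\cdot)$ is continuous with range $(0,\infty)$, and $\gamma x(\gamma)<1$. Moreover,*
$$\Phi(x(\gamma))=\gamma x(\gamma)+c(\gamma)=\mathbb E\log(Z_{\tau_\gamma}/z_2). \tag{3.2}$$
*The function $\Phi$ is concave and increasing, with $0<\Phi(x)<x/2$, and*
$$\Phi(x)=\frac x2-\frac{x^2}{12}+o(x^2)\quad(x\to0),\qquad \Phi(x)=\log\frac{2x}{\log\log x}+o(1)\quad(x\to\infty). \tag{3.3}$$

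Appendix A proves this, together with the existence and uniqueness in (3.1).

## 4 Expected Utility as $d\to\infty$

### 4.1 A Budget of $N$ Positions

**Theorem 4.1.** *Assume (A1), (A2), and either (K) or (E). For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all sufficiently large $d$ and all $N\ge1$,*
$$-\varepsilon\min(N,d)-C_\varepsilon\ \le\ V_N-N\Phi(\Theta/N)\ \le\ \varepsilon\min(N,d)+C_\varepsilon B_d .$$
*The constant and the threshold for $d$ do not depend on $\Sigma$ or $m$.*

The upper bound is proved in Appendix B and the lower bound in Appendix C.

**Corollary 4.2.** *Under the same assumptions, the following hold as $d\to\infty$.*

1. *Uniformly in $N$, we have $V_N/\big(N\Phi(2V_\infty/N)\big)\to1$.*
2. *For fixed $N$, we have $V_N=N\log d+O(\sqrt{\log d})$. In case (K) with bounded $\zeta_1$, we have $V_N=N(\log d-\log\log\log d)+O(1)$.*
3. *If $N/d\to0$ and $N/B_d\to\infty$, then*
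$$V_N=N\big[\log(2\Theta/N)-\log\log\log(\Theta/N)\big]+o(N).$$
4. *If $\Theta/N\to x\in(0,\infty)$, then $V_N/V_\infty\to2\Phi(x)/x\in(0,1)$. The ratio tends to 0 if and only if $N/d\to0$, and to 1 if and only if $N/d\to\infty$.*

*Proof.* The quantity $N\Phi(\Theta/N)$ increases with $N$. It is therefore at least $\Phi(\Theta)\sim\log d$, which dominates $B_d$. It is also at least a constant times $\min(N,d)$. Together with (2.2) and concavity, this gives the first statement. The others follow from Theorem 4.1 and Proposition 3.1. $\square$

Comparing with (2.3), we see that for large $d$ a single position closed at a stopping time beats every schedule of fixed dates.

### 4.2 The Strategies

The strategies in Appendix C hold a multiple of $\Sigma^{-1}\alpha(t)$ and decide when to close it by watching wealth alone.

If $N$ is of order $d$, choose $\gamma$ with $x(\gamma)\approx\Theta/N$ and use the multiple $1/z_2$. Close the position when wealth has been multiplied by $z_1/z_2$ or $z_3/z_2$, and reopen at once.

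If $x=\Theta/N$ is large, divide $[0,T]$ into $N$ periods. In each, use a multiple close to $2/\log\log x$, protected by a stop-loss.

The second rule has a heuristic explanation. A multiple $a$ is stopped out with probability about $e^{-2/a}$, and otherwise earns about $\log(ax)$. Keeping the forgone utility $e^{-2/a}\log x$ small requires $a$ to be at most about $2/\log\log x$. This is the source of the triple logarithm.

### 4.3 A Fixed Fraction of Wealth as Fee

Now allow any finite number of trades, but multiply wealth by $e^{-k}$ at each trading time, as in Morton and Pliska (1995). Let $V^{(k)}$ be the optimal expected log-utility.

**Theorem 4.3.** *Assume (A1), (A2), and either (K) or (E). Fix $k>0$ and define $\gamma_k$ by $c(\gamma_k)=k$. Then*
$$V^{(k)}/V_\infty\to2\gamma_k\qquad(d\to\infty).$$

See Appendix D for the proof. The limit is positive for every fee. By (A.2) below, it equals $1-2\sqrt{k/3}+o(\sqrt k)$ for small $k$.

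## 5 Some Examples

**Example 5.1** (The cost of estimation). Take the market of Gandy and Veraart (2013, Example 2.1), with $\Sigma=\eta^2[(1-\rho)I+\rho\mathbf 1\mathbf 1^\top]$ and $0<\rho<1$. Let the $\mu_i$ be i.i.d. normal with variance $\omega^2$. Then (A1) and (A2) hold.

Put $\kappa=\omega^2/(\eta^2(1-\rho))$. With known drifts, $\Theta\sim d\kappa T$. With estimated drifts, $\Theta\sim\chi\, d\kappa T$, where
$$\chi=1-\frac1{\kappa T}\log\Big(1+\frac{\kappa T}{1+\kappa t_{est}}\Big).$$
Under continuous trading, estimation costs about $(1-\chi)\,d\kappa T/2$, which is linear in $d$. For $\sqrt{\log d}\ll N\ll d$, Corollary 4.2 shows that it costs $N\log(1/\chi)+o(N)$. The cost per position then does not grow with the market.

**Example 5.2** (Numerical values). For $\gamma=1/4$, solving (3.1) gives $(z_1,z_2,z_3)\approx(0.260,1.123,3.966)$, with $c\approx0.232$ and $x\approx2.19$. In the limit, about $0.92\,V_\infty$ positions therefore retain 71% of $V_\infty$. A fee of about 21% of wealth on every trade leaves half of $V_\infty$.

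## 6 Discussion

The results depend on continuous prices and exact execution of the stop-loss. The strategies are highly leveraged, and we do not cover jumps or proportional costs. Proportional costs limit leverage by themselves; see Guasoni and Mayerhofer (2019).

Two refinements remain open. For Gaussian drifts and $N=O(\sqrt{\log d})$, our error term can exceed the triple-logarithmic correction, which is therefore not established there. For $N\gg d$ we show that $V_\infty-V_N=o(d)$, but not that this loss is asymptotic to $\Theta^2/(12N)$, as (3.3) suggests.

## 7 Conclusions

In the markets considered here, trading on fixed dates loses almost all of the utility that a large number of stocks offers. Trading at stopping times recovers about $\log(d/N)$ per position while $N\ll d$. It recovers an explicit fraction of the continuous-trading utility when $N$ is proportional to $d$. One function $\Phi$ describes both regimes, for known and for estimated drifts.

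## A Proofs for the Stopping Problem

**Construction.** Let $f(z)=e^{2z}(1/z-\gamma)$ and $\epsilon=1-2\gamma$. Then
$$f'(z)=e^{2z}z^{-2}\big[\epsilon z^2-(z-1)^2\big].$$
So $f$ decreases from $\infty$ on $(0,z_-)$, increases on $(z_-,z_+)$, and then decreases to $-\infty$. Here $z_\pm=1/(1\mp\sqrt\epsilon)$, and $f(z_-)>0$.

The equation $f=\beta$ has three roots exactly when $f(z_-)<\beta<f(z_+)$. They satisfy $z_1<z_-<z_2<z_+<z_3<1/\gamma$.

The integral in (3.1) equals $\int_{z_1}^{z_3} e^{-2z}(\beta-f(z))dz$. It is negative at the lower end of this range of $\beta$ and positive at the upper end. Its derivative in $\beta$ is $\int_{z_1}^{z_3} e^{-2z}dz>0$. This proves existence and uniqueness, and the implicit function theorem gives continuity in $\gamma$.

Define
$$u(z)=\int_{z_1}^z\Big(\gamma+\beta e^{-2y}-\frac1y\Big)dy\quad\text{on }[z_1,z_3],$$
and put $u=0$ elsewhere. Then $u$ is $C^1$ with Lipschitz derivative, and $0\le u\le u(z_2)=c(\gamma)$. The function $G=\log+u$ is increasing and concave, and
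$$G'+\tfrac12G''=\gamma\ \text{ on }(z_1,z_3),\qquad G'+\tfrac12G''=\frac1z-\frac1{2z^2}\le\gamma\ \text{ elsewhere}. \tag{A.1}$$

Itô's formula for $G(Z_t)$ gives the second equality in (3.2). Apply the same formula to the function $G$ belonging to another value $\gamma'$. This gives
$$\mathbb E\log(Z_{\tau_\gamma}/z_2)\le\gamma'x(\gamma)+c(\gamma'),$$
which proves the first equality. Taking $\gamma'<\gamma$ also shows that $c$ is strictly decreasing.

By optional stopping, $x(\gamma)=\mathbb EZ_{\tau_\gamma}-z_2<1/\gamma$. The exit is at $z_1$ with probability
$$\frac{e^{-2z_2}-e^{-2z_3}}{e^{-2z_1}-e^{-2z_3}}\le e^{-2(z_2-z_1)}.$$
In particular, $x(\cdot)$ is continuous.

**The limit $\gamma\uparrow1/2$.** Locally uniformly in $t$,
$$\frac{f(1+\sqrt\epsilon\,t)-f(1)}{e^2\epsilon^{3/2}}\to t-\frac{t^3}3 .$$
The integral condition forces the rescaled level $\beta$ to tend to 0. The rescaled roots therefore tend to $-\sqrt3,0,\sqrt3$. Consequently
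$$x(\gamma)\sim3\epsilon,\qquad c(\gamma)\sim\epsilon^2\int_{-\sqrt3}^0\Big(\frac{t^3}3-t\Big)dt=\tfrac34\epsilon^2. \tag{A.2}$$

**The limit $\gamma\downarrow0$.** Put $L=\log(1/\gamma)$. Since $z_+<z_3<1/\gamma$, we have $\gamma z_3\to1$. The integral condition reads
$$\log(z_3/z_1)=\gamma(z_3-z_1)+\frac1{2z_1}-\frac1{2z_3}.$$
As $z_1<1$, it follows that $1/z_1\sim2L$, and hence $\beta\sim2L$.

For small $\gamma$ we have $\log\beta\in(z_-,z_+)$ and $f(\log\beta)>\beta$, so $z_2<\log\beta$. Thus $e^{2z_2}/z_2\sim\beta$, which gives $z_2\sim\frac12\log L$. We conclude that
$$\beta\sim2L,\qquad\gamma x(\gamma)\to1,\qquad c(\gamma)=L-1-\log(\tfrac12\log L)+o(1). \tag{A.3}$$

The two limits identify the ranges of $c$ and $x(\cdot)$. Substituting them into (3.2) gives (3.3). As an infimum of increasing affine functions, $\Phi$ is concave and increasing. Positivity follows from (3.2). Finally,
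$$\Phi(x(\gamma))=\mathbb E\int_0^{\tau_\gamma}\Big(\frac1{Z_t}-\frac1{2Z_t^2}\Big)dt<\frac{x(\gamma)}2 .\qquad\square$$

## B Proof of the Upper Bound

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013) in the following form. Let $\zeta\in\mathbb R^d$ have i.i.d. centred sub-Gaussian coordinates, and let $D$ have bounded operator norm. Then
$$\mathbb P\big(|\zeta^\top D\zeta-\mathbb E\zeta^\top D\zeta|>a\big)\le2\exp\big(-\min(a^2/d,a)/C\big). \tag{B.1}$$
It applies to quadratic forms in $\alpha(t)$, which has the law of $\Gamma_t^{1/2}\zeta$.

**Proposition B.1.** *Fix $0<\varepsilon\le1/3$. For large $d$, all $N$, and $d^{-2}\le\gamma<1/2$,*
$$V_N\le N\big(c(\gamma)+\varepsilon\big)+(1+\varepsilon)(1+3\varepsilon)^2\gamma\Theta+C_\varepsilon B_d .$$
*If $k\ge c(\gamma)+\varepsilon$, then $V^{(k)}$ satisfies the same bound without the first term.*

*Proof.* Constants $C$ may depend on $\varepsilon$, but not on $\gamma$, $d$ or the strategy.

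**Step 1: removing the large eigenvalues.** Obtain $A$ from $\Sigma$ by replacing each eigenvalue above a constant $\Lambda\ge s^2$ by $\Lambda$. Then
$$s^2I\le A\le\Sigma,\qquad A\le\Lambda I,\qquad A^{-1}\le\Sigma^{-1}+I/\Lambda.$$
Put $\hat\theta^2=\alpha^\top A^{-1}\alpha$ and $\vartheta=(1+3\varepsilon)\theta$. By (2.1), we can choose $\Lambda$ so that
$$\mathbb E\hat\theta^2\le\theta^2+\omega^2d/\Lambda\le(1+\varepsilon)\theta^2.$$
Since $(1-\varepsilon)^2\vartheta^2\ge(1+2\varepsilon)\theta^2$, inequality (B.1) shows that the event
$$E_t=\{\hat\theta(t)>(1-\varepsilon)\vartheta(t)\}$$
has probability at most $2e^{-d/C}$.

**Step 2: a potential.** While stocks are held, let $H$ be the vector of amounts invested in them. Define
$$\xi=(H^\top AH)^{1/2},\qquad y=\log\frac\xi\vartheta,\qquad z=Xe^{-y},\qquad q(z)=\frac{\varepsilon\gamma z}{1+\gamma z},$$
and
$$\Psi=\log X+u(z)+q(z)=y+G(z)+q(z).$$
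When no stocks are held, put $\Psi=\log X$. We always have $\Psi\ge\log X$. Opening a position raises $\Psi$ by at most $c(\gamma)+\varepsilon$, and closing one cannot raise it.

Between trades, $dH_i=H_i\,dS_i/S_i$. Hence
$$d\xi^2=2\sum_i(AH)_iH_i\frac{dS_i}{S_i}+H^\top(A\circ\Sigma)H\,dt,$$
where $\circ$ denotes the entrywise product. We have $\sum_i|(AH)_iH_i|\le\Lambda|H|^2\le C\xi^2$. By the Schur product theorem, $0\le A\circ\Sigma\le\Lambda\eta^2I$. So $y$ has volatility at most $C$ and drift at most $CR$ in absolute value, where $R=1+\max_i|b_i(t)|$.

Put $w=\vartheta(H^\top\Sigma H)^{1/2}/\xi$, so that $w\ge\vartheta$. The differential $e^{-y}dX$ has volatility $w$. By Cauchy–Schwarz, its drift is at most $\vartheta\hat\theta+\lambda w$. Therefore $z$ has drift at most $\vartheta\hat\theta+Cw+CzR$, and quadratic variation rate at least $w^2-Cwz$.

Write $\mathcal D$ for the drift of a process. For the increasing concave functions $\varphi=G$ and $\varphi=q$, Itô's formula gives
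$$\mathcal D\varphi(z)\le\varphi'(z)\big(\vartheta\hat\theta+Cw+CzR\big)+\tfrac12\varphi''(z)\big(w^2-Cwz\big). \tag{B.2}$$
The formula is valid for $G$ because $G'$ is locally Lipschitz.

**Step 3: the drift outside $E_t$.** Suppose first that $z\notin(z_1,z_3)$. Then $y+G(z)=\log X$, which has volatility $a=w/z\ge\vartheta/z$. By (A.1),
$$\mathcal D\log X\le(1-\varepsilon)\frac{\vartheta^2}z+\lambda a-\frac{a^2}2\le(1-\varepsilon)\vartheta^2\Big(\frac1z-\frac1{2z^2}\Big)+\frac{\lambda^2}{2\varepsilon}\le\gamma\vartheta^2+C .$$

Suppose next that $z\in(z_1,z_3)$. Then $\gamma z<1$, $G'=\gamma+\beta e^{-2z}$ and $G''=-2\beta e^{-2z}$. Since $\vartheta\hat\theta\le(1-\varepsilon)w^2$, inequality (B.2) gives
$$\mathcal D(y+G(z))\le\gamma\vartheta^2+C\gamma w+CR+\beta e^{-2z}\big[-\varepsilon w^2+C(1+z)w+CzR\big].$$
The bracket is at most $C(1+z)^2R-\varepsilon\vartheta^2/2$. For positive $a,a'$ we have $a-a'\le a^2/a'$, so the bracket is at most $C(1+z)^4R^2/\vartheta^2$. The last term above is therefore at most $C\beta R^2/\vartheta^2$.

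In both regions, (B.2) gives
$$\mathcal Dq(z)\le\varepsilon\gamma\vartheta^2+CR+\frac{C\gamma w}{(1+\gamma z)^2}-\frac{\varepsilon(\gamma w)^2}{(1+\gamma z)^3}.$$
The term $C\gamma w$ arises only when $\gamma z<1$, so it can be included in the third term here. The sum of the last two terms is at most $C$, whatever the value of $\gamma w$. Hence, outside $E_t$,
$$\mathcal D\Psi\le(1+\varepsilon)\gamma\vartheta^2+CR+C\beta R^2/\vartheta^2. \tag{B.3}$$

**Step 4: conclusion.** On $E_t$, inequality (B.3) holds with an extra term $C(1+\beta)\hat\theta^2$. Indeed, $\vartheta\le2\hat\theta$ there. The coefficient of $\vartheta\hat\theta$ in (B.2) is at most $1+\beta$, both for $q$ and for $G$ on $(z_1,z_3)$. Outside that interval we use
$$\mathcal D\log X\le\tfrac12b^\top\Sigma^{-1}b\le\hat\theta^2+\lambda^2.$$

By (A.3), $\beta\le C\log d$. Conditional Jensen gives $\mathbb ER\le B_d$ and $\mathbb ER^2\le C\log d$. Also $\mathbb E[\hat\theta^21_{E_t}]\le Cde^{-d/C}$. The expected time integral of the drift bound is thus at most $(1+\varepsilon)(1+3\varepsilon)^2\gamma\Theta+CB_d$.

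Let $T_n\uparrow T$ localise the martingale part of $\Psi$. Then $\mathbb E\log X_{T_n}$ obeys the asserted bound. The ratio of $X$ to the optimal continuously traded wealth is a positive supermartingale. Jensen's inequality therefore gives
$$\mathbb E\log X_T\le\mathbb E\log X_{T_n}+\tfrac12\mathbb E\int_{T_n}^Tb^\top\Sigma^{-1}b\,dt,$$
and the last term tends to zero.

With a fee $k\ge c(\gamma)+\varepsilon$, all jumps of $\Psi$ are nonpositive, and the same argument applies. $\square$

*Proof of the upper bound in Theorem 4.1.* Choose $\gamma$ with $x(\gamma)=\Theta/N$. By (A.3), $\gamma\ge d^{-2}$ for large $d$. Also $\gamma\Theta<N$. Proposition B.1 and (3.2) give, for every $\varepsilon'>0$,
$$V_N\le N\Phi(\Theta/N)+\varepsilon'N+C_{\varepsilon'}B_d.$$
This settles the range $N\le Kd$ for any fixed $K\ge1$, on taking $\varepsilon'=\varepsilon/K$.

For $N>Kd$, use $V_N\le V_\infty=\Theta/2+O(1)$. By (3.3), $\Theta/2-N\Phi(\Theta/N)\le\varepsilon d$ once $K$ is large. $\square$

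## C Proof of the Lower Bound

Fix a deterministic time $t_0$ and measure time from it. Write
$$\theta=\theta(t_0),\qquad h=\Sigma^{-1}\alpha(t_0)/\theta,\qquad g=\mu-r\mathbf 1.$$
Let $L_i(t)=\exp((\sigma W(t))_i-\Sigma_{ii}t/2)$, where $W$ is restarted at $t_0$. This process is independent of $(\mu,h)$.

Investing the amounts $h$ and holding them produces the gain
$$Q_t=\sum_ih_i\big(e^{g_it}L_i(t)-1\big)=M_t+t\,p_t,$$
where
$$M_t=\sum_ih_i(L_i(t)-1),\qquad p_t=\sum_ih_i\,\frac{e^{g_it}-1}t\,L_i(t),\qquad p_0=h^\top g.$$
Given $(\mu,h)$, the process $M$ is a martingale with quadratic variation rate $v_t=|\sigma^\top(h\circ L(t))|^2$. Let $\varrho$ be the first time at which $|p_t/\theta-1|$ or $|v_t-1|$ exceeds $\varepsilon$.

**Lemma C.1.** *For $\delta\le T$, we have $\mathbb P(\varrho\le\delta)\le C_\varepsilon(\sqrt\delta+d^{-1/2})$.*

*Proof.* By (A1) and (2.1), $\mathbb E[hh^\top]\le(C/d)I$. By (B.1), $v_0=\alpha^\top\Sigma^{-1}\alpha/\theta^2$ satisfies $\mathbb E|v_0-1|\le Cd^{-1/2}$.

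Next,
$$p_0=\theta v_0+h^\top m+h^\top(\omega\zeta-\alpha).$$
The second term is at most $\lambda\sqrt{v_0}$ in absolute value. The third vanishes in case (K). In case (E) it is conditionally centred, with second moment at most $\omega^2\mathbb E|h|^2\le C$. Hence $\mathbb E|p_0/\theta-1|\le Cd^{-1/2}$.

For $t\le\delta$,
$$|p_t-p_0|\le\sum_i|h_i|\big(\delta g_i^2e^{|g_i|T}L_i(t)+|g_i|\,|L_i(t)-1|\big).$$
Independence, Doob's inequality and Cauchy–Schwarz give $\mathbb E\sup_{t\le\delta}|p_t-p_0|\le C\sqrt{d\delta}$.

Finally, $\sigma^\top(h\circ(L(t)-\mathbf 1))$ is a martingale. The matrix $\Sigma\circ\operatorname{Cov}L(\delta)$ is positive semidefinite, so
$$\mathbb E\sup_{t\le\delta}\big(\sqrt{v_t}-\sqrt{v_0}\big)^2\le4\,\mathbb E\,h^\top\big(\Sigma\circ\operatorname{Cov}L(\delta)\big)h\le\frac Cd\sum_i\Sigma_{ii}\big(e^{\Sigma_{ii}\delta}-1\big)\le C\delta .$$
Markov's inequality completes the proof. $\square$

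Only a trace appears in the last estimate. This is why large eigenvalues of $\Sigma$ do no harm.

It suffices to prove the lower bound along sequences of markets and budgets with $d\to\infty$ and $\Theta/N\to x_*\in[0,\infty]$. The constant $C_\varepsilon$ is needed only in Case 3, where it is chosen independently of the sequence.

### Case 1: $0<x_*<\infty$

Choose $\gamma$ with $x(\gamma)<x_*$, and fix large numbers $J$ and $U$. Split $[0,T]$ into $J$ equal blocks. In block $j$, keep $h$ and $\theta$ at their values at the start of the block. Put
$$\Theta_j=\theta^2T/J,\qquad n_j=\lfloor N\Theta_j/\Theta\rfloor.$$
By (2.1), $(1-C/J)N-J\le\sum_jn_j\le N$.

In block $j$, take up to $n_j$ consecutive positions, each with proportions $\theta h/z_2$. Close a position when its wealth factor $1+\theta Q/z_2$ reaches $z_1/z_2$ or $z_3/z_2$, or after time $U/\theta^2$. Open one only if at least $U/\theta^2$ remains in the block. Given $(\mu,h)$, the pairs of durations and wealth factors are those of an i.i.d. sequence.

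By Lemma C.1, $\mathbb P(\varrho\le U/\theta^2\mid\mu,h)\to0$ in probability, for every $\varepsilon$. Represent $M$ as a time-changed Brownian motion. It follows that the conditional law of $(\theta Q_{t/\theta^2})_{t\le U}$ converges weakly, in probability, to that of $(t+B_t)_{t\le U}$.

The truncated exit time and exit position are almost surely continuous functionals of this limit. Both are bounded, and the position is bounded away from zero. The conditional means of the rescaled duration and of the log wealth factor thus converge in probability to
$$\mathbb E(\tau_\gamma\wedge U)<x_*\qquad\text{and}\qquad\ell_U=\mathbb E\log(Z_{\tau_\gamma\wedge U}/z_2).$$

Since $\Theta_j/n_j\ge\Theta/N$, Chebyshev's inequality shows that all $n_j$ positions are taken with probability tending to one. For large $U$ we have $\ell_U>0$. Wald's identity, conditionally on $(\mu,h)$, and bounded convergence then give
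$$\liminf V_N/N\ge(1-C/J)\,\ell_U.$$
Let $J,U\to\infty$ and $x(\gamma)\uparrow x_*$. By (3.2), $\liminf V_N/N\ge\Phi(x_*)$.

### Case 2: $x_*=0$

For any fixed $x>0$, use only $\lfloor\Theta/x\rfloor$ positions. Case 1 gives $V_N\ge\Theta\,\Phi(x)/x-o(d)$. Now let $x\downarrow0$, and use (3.3) and $N\Phi(\Theta/N)\le\Theta/2$.

### Case 3: $x_*=\infty$

Fix $\varepsilon\le1/4$. Consider a deterministic period of length $\delta$ starting at $t_0$, with $x=\theta^2\delta\to\infty$. Put
$$y=\frac{(1+4\varepsilon)\log\log x}{2\theta}.$$
Invest the proportions $(1-\varepsilon)h/y$. Close the position at the first time $\tau$ at which
$$Q_t\le\max\{-y,\ (1-2\varepsilon)\theta t-y/\varepsilon\},$$
and put $\tau=\delta$ if this does not happen earlier. By continuity, wealth stays positive, and the wealth factor $Y=1+(1-\varepsilon)Q_\tau/y$ satisfies
$$Y\ge\max\Big\{\varepsilon,\ K\frac\tau\delta-\frac1\varepsilon\Big\},\qquad K=\frac{(1-\varepsilon)(1-2\varepsilon)}{1+4\varepsilon}\,\frac{2x}{\log\log x}. \tag{C.1}$$

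Before $\varrho$ we have $Q_t\ge M_t+(1-\varepsilon)\theta t$ and $\langle M\rangle_t\le(1+\varepsilon)t$. The exponential supermartingale gives, for $a,a'>0$,
$$\mathbb P(M_t\le-a-a't\text{ for some }t<\varrho)\le\exp\Big(-\frac{2aa'}{1+\varepsilon}\Big).$$
Apply this with $(a,a')=(y,(1-\varepsilon)\theta)$ and with $(a,a')=(y/\varepsilon,\varepsilon\theta)$, once for each part of the stopping boundary. Both probabilities are $o(1/\log x)$, because $(1-\varepsilon)(1+4\varepsilon)>1+\varepsilon$.

Since $x\le Cd$, Lemma C.1 now yields, uniformly in $0<t\le1$,
$$\mathbb P(\tau<t\delta)\le o(1/\log x)+C_\varepsilon\sqrt{t\delta}. \tag{C.2}$$

Use the second bound in (C.1) when $\tau/\delta\ge K^{-1/2}$, and the first otherwise. This gives
$$\mathbb E\log Y\ge\log K-o(1)-\int_{K^{-1/2}}^1\mathbb P(\tau<t\delta)\frac{dt}t-\log\frac K\varepsilon\;\mathbb P(\tau<K^{-1/2}\delta).$$
By (C.2) and (3.3),
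$$\mathbb E\log Y\ge\Phi(x)-10\varepsilon-C_\varepsilon\sqrt\delta-o(1). \tag{C.3}$$

Divide $[0,T]$ into $N$ periods with equal values of $\int\theta(t)^2dt$. By (2.1), each has $\delta\le C/N$ and $x=(\Theta/N)(1+O(1/N))$. The estimates above are uniform over these periods. Summing (C.3), we find a number $N_0(\varepsilon)$ such that, for $N\ge N_0$ and large $d$,
$$V_N\ge N\Phi(\Theta/N)-12\varepsilon N.$$

For $N<N_0$, use only the first $N$ periods of the division into $N_0$. By (3.3) and (C.3), the shortfall from $N\Phi(\Theta/N)$ is bounded by a constant depending only on $\varepsilon$ and the fixed parameters. Replacing $\varepsilon$ by $\varepsilon/12$ finishes the proof of Theorem 4.1. $\square$

## D Proof for the Fixed Fee

Let $\gamma_k<\gamma<1/2$, so that $c(\gamma)<k$. Proposition B.1 applies for all small $\varepsilon$. Letting $\varepsilon\downarrow0$ and $\gamma\downarrow\gamma_k$ gives $\limsup V^{(k)}/\Theta\le\gamma_k$.

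For the converse, take $N=\lfloor\Theta/x(\gamma_k)\rfloor$ and use the strategies of Case 1. Positions within a block are consecutive, so there are at most $N+J$ trading times. The strategies are defined through proportions of wealth, so the fees lower the utility by at most $k(N+J)$. By (3.2),
$$\liminf\frac{V^{(k)}}\Theta\ge\frac{\Phi(x(\gamma_k))-k}{x(\gamma_k)}=\gamma_k .$$
Theorem 4.3 now follows from (2.2). $\square$
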